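\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vt}[1]{\mathbf{#1}}
\newcommand{\Sym}[1]{\mathrm{S}_{#1}}
\newcommand{\floor}[1]{\left\lfloor{#1}\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil{#1}\right\rceil}

\title{Universal Packing with Almost Linearly Many Interleavers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear code with a nearly binomial weight distribution packs almost all of any sufficiently small set, once the set has been moved by a suitable monomial map. Yang obtained this universal packing property by averaging over all $n!(q-1)^n$ maps. It is shown here that, at a fixed rate and a small fixed gap to the volume bound, the best code needs only $n^{1+o(1)}$ maps, and that this exponent is optimal. For a fixed prime power $q$, a fixed $\epsilon>0$, and all large $n$, nested $[n,k]$ linear codes and one list of at most $n^{1+\epsilon}$ coordinate permutations are constructed in polynomial time. For every set of at most $q^{n-k-\epsilon n}$ noise vectors, there is a decoder that corrects each vector of the set under all but an $\epsilon$ fraction of the permutations. The decoder depends on the set and is not claimed to be efficient. Conversely, at rate $R\in(0,1)$ and for $\epsilon<\min\{1/2,1-R\}$, at least $(R\ln\frac{1-R}{\epsilon}-o(1))n$ maps are necessary, even if the images of one code are replaced by unrelated linear codes.
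\end{abstract}

\section{Introduction}

A channel code usually has to be chosen before the noise is known in detail. Random linear codes \cite{Elias} cope with this remarkably well. Whether such a code can tell a noise vector from the other members of a set $S$ is governed by the size of $S$, whatever its shape. The price is that the sender and the receiver must agree on a new random code.

Let $\F$ be the field with $q$ elements, and let $C$ be an $[n,k]$ linear code over $\F$. We say that $C$ \emph{packs} a set $B\subseteq\F^n$ if the translates $\vt{c}+B$, $\vt{c}\in C$, are pairwise disjoint. This means that all the errors in $B$ can be corrected, and it forces the volume bound $|B|\le q^{n-k}$. A \emph{monomial map} permutes the coordinates and multiplies them by nonzero scalars. If all the scalars are one, it is called a coordinate permutation or an \emph{interleaver}.

In his paper on entropy distance \cite{Yang}, Yang showed that a single code can take the place of the random one. If the weight distribution of $C$ is ``white'', then for every filler $S$ somewhat below the volume bound, there is a monomial map $f$ such that $C$ packs most of $f(S)$. He called this \emph{universal packing}, and he introduced entropy distance as a simplified form of the white condition. A related principle underlies the Shulman--Feder bound \cite{SF}. The randomness has not disappeared, however. It has moved into the choice of $f$, which takes about $n\log_2n$ bits. How many of the maps are really needed? And can the code and the maps be written down explicitly?

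The usual way to thin out an ensemble is to sample it and take a union bound \cite{Ahlswede}. Since there are doubly exponentially many fillers, this leaves exponentially many maps. Interleavers with few random bits are known for errors of bounded Hamming weight \cite{Smith}. For arbitrary fillers, the known small ensembles change the code itself. They come from linear lossless condensers, as explained by Cheraghchi \cite{Cheraghchi}. For fillers of size $q^{\rho n}$ and redundancy $(\rho+\epsilon)n$, his linear version \cite[Theorem~9]{Cheraghchi} of the Guruswami--Umans--Vadhan condenser \cite{GUV} gives about $n^{2+2\rho/\epsilon}$ codes. Bauwens and Zimand \cite[Theorem~1.5]{BZ} obtain $n^{O(1)}$ binary codes with excess redundancy $O(n/\log n)$ at constant error. Smaller ensembles have been studied for erasure patterns \cite{CCS} and for subspaces \cite{CDG}. Seed length $(1+\epsilon)\log_2n$ is known for extractors that are not required to be linear \cite{Zuckerman07}.

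This paper answers both questions when the filler is smaller than the volume bound by a factor $q^{\epsilon n}$ and an $\epsilon$ fraction of it may be lost. One explicit code and $n^{1+\epsilon}$ explicit interleavers suffice, and the same interleavers serve a nested family of codes of all rates. At a fixed rate, the number of maps must exceed any given multiple of $n$ once $\epsilon$ is small. To our knowledge, the exponent $1+\epsilon$ is new even for ensembles of unrelated linear codes. Our gap to the volume bound is larger than those in \cite{Yang, BZ}.

Section~\ref{sec:main} defines the number of maps needed for universal packing and states the results. The interleaver is a product of two permutations. Section~\ref{sec:first} constructs the first, which leaves very little uncertainty about the noise. Section~\ref{sec:second} constructs the second, which removes that uncertainty. Section~\ref{sec:conclusion} lists some open questions.

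Throughout, $q$ is fixed, and logarithms and entropies have base $q$ unless another base is shown. We write $x_+=\max\{x,0\}$, $\Z_T=\Z/T\Z$, and $\Sym{n}$ for the symmetric group. A \emph{list} may contain repetitions, and a random member of a list is chosen by a uniform index. A \emph{check} is a linear functional. All random variables take finitely many values. For random variables $U$ and $V$, we put
\[
\imath(U|V):=-\log P_{U|V}(U|V).
\]
This is a nonnegative random variable with mean $H(U|V)$, and it satisfies the chain rule $\imath(U,U'|V)=\imath(U|V)+\imath(U'|U,V)$.

\section{Motivation and Main Results}
\label{sec:main}

Suppose that, for every $i\ge1$, an $[n,k]$ linear code $C$ has fewer than $nq^{k-n}\binom{n}{i}(q-1)^i$ codewords of weight $i$. Such white codes exist \cite[Proposition~2.1]{Yang}. If $\vt{0}\in S$ and $|S|<q^{n-k}/(2n)$, then by \cite[Proposition~2.2]{Yang} there are a monomial map $f$ and a set $B\subseteq S$ such that
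\[
\vt{0}\in B,\qquad |B|>(1-2nq^{k-n}|S|)\,|S|,\qquad C\text{ packs }f(B).
\]
The map has to depend on $S$, because $S$ could be a subcode of $f^{-1}(C)$. The next definition measures the extent of this dependence.

\begin{definition}
A list of monomial maps is \emph{$\epsilon$-universal} for an $[n,k]$ linear code $C$ if, for every $S\subseteq\F^n$ with $\vt{0}\in S$ and $|S|\le q^{n-k-\epsilon n}$, there are a map $f$ in the list and a set $B\subseteq S$ such that $\vt{0}\in B$, $|B|\ge(1-\epsilon)|S|$, and $C$ packs $f(B)$. We denote by $U_q(n,k,\epsilon)$ the least length of a list that is $\epsilon$-universal for some $[n,k]$ linear code.
\end{definition}

The main theorem gives more than this definition requires. Most maps in the list work, so the sender need not know the filler.

\begin{theorem}
\label{th:main}
Fix $\epsilon\in(0,1)$. For all sufficiently large $n$, one can construct, deterministically and in time polynomial in $n$, linear codes $C_0\subset C_1\subset\cdots\subset C_n=\F^n$ with $\dim C_k=k$ and a list $\Pi$ of at most $n^{1+\epsilon}$ coordinate permutations with the following property. For every $k$ and every $S\subseteq\F^n$ with $\vt{0}\in S$ and $|S|\le q^{n-k-\epsilon n}$, there are sets $B_\pi\subseteq S$, $\pi\in\Pi$, such that
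\begin{enumerate}
\item[(1)] $\vt{0}\in B_\pi$ for every $\pi$;
\item[(2)] every $\vt{s}\in S$ belongs to $B_\pi$ for at least a $1-\epsilon$ fraction of the list;
\item[(3)] $C_k$ packs $\pi(B_\pi)$ for every $\pi$.
\end{enumerate}
Moreover, each $C_k$ is a direct sum of codes on disjoint sets of $(\log n)^{O(1)}$ coordinates, where the exponent depends on $q$ and $\epsilon$.
\end{theorem}

The converse holds for arbitrary lists of linear codes.

\begin{theorem}
\label{th:lower}
Let $k\ge1$ and $1\le d\le n-k$. For any $t$ linear $[n,k]$ codes with
\[
t\le k\ln\frac{n-k+1}{n-k-d+1},
\]
there is a $d$-dimensional subspace $S$ of $\F^n$ such that none of the codes packs a subset of $S$ with more than $|S|/q$ elements.
\end{theorem}

Together the two theorems determine the exponent of $U_q$.

\begin{corollary}
\label{co:exponent}
Fix $R\in(0,1)$ and $0<\epsilon<\min\{1/2,1-R\}$. As $n\to\infty$,
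\[
\left(R\ln\frac{1-R}{\epsilon}-o(1)\right)n\le U_q(n,\floor{Rn},\epsilon)\le n^{1+o(1)}.
\]
\end{corollary}

\begin{example}
If $\epsilon<(1-R)e^{-1/R}$ and $n$ is large, then the $n$ cyclic shifts are not $\epsilon$-universal for any $[n,\floor{Rn}]$ linear code.
\end{example}

Theorem~\ref{th:main} has a direct meaning for channels. The two ends share a random $\pi\in\Pi$, and a codeword $\vt{c}\in C_k$ is sent as $\pi^{-1}(\vt{c})$.

\begin{corollary}
\label{co:channel}
Let $C_k$ and $\Pi$ be as in Theorem~\ref{th:main}. Suppose that the channel adds a noise vector $X$ and gives side information $Y$ to the receiver, where $(X,Y)$ has any distribution and is independent of $(\vt{c},\pi)$. Then there is a decoder, depending on that distribution, whose error probability is at most
\[
\Pr\{\imath(X|Y)>n-k-\epsilon n\}+\epsilon.
\]
\end{corollary}

Apart from the last term, this is the bound that gives the capacity of a general additive-noise channel \cite{VH}. It needs no assumption on the memory of the noise, and the shared randomness has at most $(1+\epsilon)\log_2n$ bits of entropy.

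The codes of Theorem~\ref{th:main} are far from white. For $k\ge1$ they contain a nonzero word of weight $w=(\log n)^{O(1)}$. Their entropy distance is therefore at most $\log[\binom{n}{w}(q-1)^w]=(\log n)^{O(1)}$. The white condition is used only for an inner code of constant length $b$.

The construction applies the checks of this inner code to every block of $b$ coordinates. With only $(\log n)^{O(1)}$ choices of interleaver, the uncertainty that these checks leave is $O(b^{-1/2})$ per block. Since all blocks carry the same checks, a further permutation of whole blocks does not alter what the checks reveal. It can thus serve as fresh randomness for a small second set of checks.

Appendix~\ref{app:proofs} deduces the results of this section from Theorems~\ref{th:first} and~\ref{th:second} and proves the converse.

\section{Interleavers with Small Equivocation}
\label{sec:first}

In this section, $1/\delta\ge2$ is a fixed integer and $b$ is a positive multiple of $1/\delta$. The constants in $O(\cdot)$ depend only on $q$ and $\delta$.

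We begin with the inner code. The next lemma is a version of \cite[Proposition~2.1]{Yang} for coordinate permutations and nested codes.

\begin{lemma}
\label{le:white}
There is a $b\times b$ matrix $\vt{M}$ over $\F$ such that the matrix $\vt{M}_r$ formed by its first $r$ rows satisfies
\begin{equation}
\Pr_{\sigma\in\Sym{b}}\{\vt{M}_r\sigma(\vt{x})=\vt{0}\}\le(b+1)^qq^{-r}
\qquad\text{for all $\vt{x}\ne\vt{0}$ and $0\le r\le b$}.
\label{eq:white}
\end{equation}
\end{lemma}

\begin{proof}
The left side depends only on $r$ and the orbit of $\vt{x}$ under $\Sym{b}$, and there are fewer than $(b+1)^q$ such pairs. For a uniformly random $\vt{M}$, its mean is $q^{-r}$. Markov's inequality and the union bound give the result.
\end{proof}

Let $L\ge b^2$ and $T:=b^2L$. A \emph{segment} is a vector in $\F^L$, and a \emph{group} is a sequence $G=(G_1,\ldots,G_{b^3})$ of segments. We concatenate these segments, $b^2$ at a time, into $b$ \emph{tracks} of length $T$, whose positions are indexed by $\Z_T$. Let $A$ be the list of elements of $\Z_T$ given by Lemma~\ref{le:known}(1) with $\lambda=1/b$.

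A group is interleaved as follows. Choose $s_1,\ldots,s_b\in A$ and $\sigma\in\Sym{b}$ independently at random. For $0\le\tau<T$, the \emph{column} $V_\tau\in\F^b$ has as its $j$th entry the symbol at position $\tau+s_j$ of track $j$. The output is the sequence of blocks $\sigma(V_0),\ldots,\sigma(V_{T-1})$. For a given $r\le b$, put
\[
Z:=(\vt{M}_r\sigma(V_\tau))_{0\le\tau<T},\qquad\theta:=(r-6\delta b)T.
\]

The following proposition describes the effect of these checks in terms of the information in the separate segments. Its proof predicts each track from its past, as in decision-feedback decoding of interleaved channels \cite{MB}. Staggered tracks are also used for universal polar codes \cite{HU}.

\begin{proposition}
\label{pr:group}
Let $G$ be a random group and $Y$ a random variable, with $(G,Y)$ independent of $(\vt{s},\sigma)$. Put $J:=\sum_i\imath(G_i|Y)$. Then
\[
\E\big[\imath(G|Y,Z,\vt{s},\sigma)-(J-\theta)_+\big]_+=O(T/b).
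\]
\end{proposition}

\begin{proof}
For each symbol of $G$, take its conditional distribution given $Y$ and the earlier symbols of its own segment. On histories of probability zero, use the uniform distribution. Mix this distribution with the uniform one, with weights $1-\delta$ and $\delta$, and call the result the \emph{prediction} for that symbol.

Let $\phi_j(\tau)$ be minus the logarithm of the predicted probability of the actual symbol at position $\tau$ of track $j$. Then $0\le\phi_j\le K:=\log(q/\delta)$. Since $-\log(1-\delta)\le2\delta$, the chain rule gives
\[
\mu:=\frac1T\sum_{j,\tau}\phi_j(\tau)\le\frac JT+2\delta b.
\]
Define the integers $a:=\ceil{\mu}+2\delta b$ and $u:=(a-r+\delta b)_+$. They are functions of $(G,Y)$, and $a$ lies in a fixed set of $O(b)$ integers. As $\delta b\ge1$,
\begin{equation}
Tu\le(J-\theta)_+.
\label{eq:index}
\end{equation}

The product of the predictions for the entries of $V_\tau$ is a distribution on $\F^b$. Let $\Lambda_\tau$ be the set of vectors to which it gives probability at least $q^{-a}$. Then $|\Lambda_\tau|\le q^a$, and $\Lambda_\tau$ does not depend on $\sigma$. Call $\tau$ \emph{bad} if $V_\tau\notin\Lambda_\tau$, or if more than $q^u$ members of $\Lambda_\tau$ have the same image as $V_\tau$ under $\vt{M}_r\sigma$.

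Fix $(G,Y)$. The event $V_\tau\notin\Lambda_\tau$ implies $\sum_j\phi_j(\tau+s_j)>\mu+2\delta b$. Let $\psi(\tau)$ be the mean of this sum over $\vt{s}$. It is the average over $\tau+A$ of the function $\sum_j\phi_j$, which has mean $\mu$ and takes values in $[0,Kb]$. By Parseval's identity and the choice of $A$,
\[
\frac1T\sum_\tau(\psi(\tau)-\mu)^2\le b^{-2}(Kb)^2=K^2.
\]
Hence $\psi(\tau)>\mu+\delta b$ for at most a $K^2/(\delta b)^2$ fraction of the indices. For every other index, Hoeffding's inequality gives $\Pr\{V_\tau\notin\Lambda_\tau\}\le\exp(-2\delta^2b/K^2)$.

Now fix $\vt{s}$ as well. By \eqref{eq:white}, the expected number of members of $\Lambda_\tau\setminus\{V_\tau\}$ with the same image as $V_\tau$ is at most $(b+1)^qq^{a-r}$. This number is therefore at least $q^u$ with probability at most $(b+1)^qq^{-\delta b}$. Altogether, the number $\beta$ of bad indices satisfies
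\begin{equation}
\E\beta=O(T/b^2).
\label{eq:bad}
\end{equation}

For $\tau\ge L$, the set $\Lambda_\tau$ is determined by $Y$, $\vt{s}$, $a$, and the columns $V_{\tau-L},\ldots,V_{\tau-1}$. Consider the following way of guessing $G$ from $(Y,Z,\vt{s},\sigma)$. Guess $a$ and the first $L$ columns uniformly, and then guess the other columns in order. With probability $b^{-2}$, take the next column uniformly from $\F^b$. Otherwise compute $\Lambda_\tau$ from the earlier guesses, and choose uniformly among its members that agree with $Z$. If there are none, give up.

Let $Q$ be the conditional probability that this procedure outputs the actual $G$. Following the first option at the bad indices and the second at the others, we obtain
\[
-\log Q\le\log O(b)+bL+Tu-T\log(1-b^{-2})+\beta\,(b+2\log b).
\]
Here $bL=T/b\ge b$. The proposition follows from \eqref{eq:index}, \eqref{eq:bad}, and Lemma~\ref{le:guess}.
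\end{proof}

For a general filler, every segment may look uniform when it is viewed alone, so that $J$ exceeds $\theta$. We show next that this almost never remains true once the checks of the other groups are known. The argument combines the pinning method \cite{Montanari, RT} with an information balance and a symmetry argument, in the spirit of \cite{Kudekar}.

Let $g:=b^4$ and $N:=gT=b^6L$. Cut a vector of length $bN$ into $b^7$ segments. Place them in a uniformly random order into the $b^7$ slots of $g$ groups, and interleave the groups independently as above. Let $\omega$ denote all these random choices. As $\omega$ varies, we obtain a list $\Pi_1$ of
\begin{equation}
(b^7)!\,\big(b!\,|A|^b\big)^g
\label{eq:count}
\end{equation}
coordinate permutations, each of which outputs $N$ blocks of length $b$. The list does not depend on $r$.

\begin{theorem}
\label{th:first}
Let $r\le b$, and let $X$ be independent of $\omega$ and uniform on a nonempty set $S\subseteq\F^{bN}$ with
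\[
\log|S|\le(r-7\delta b)N.
\]
Let $Z$ be obtained by interleaving $X$ according to $\omega$ and applying $\vt{M}_r$ to every block. Then
\[
H(X|Z,\omega)=O(N/\sqrt b).
\]
\end{theorem}

\begin{proof}
Every $\imath$ and $H$ in this proof is also conditioned on $\omega$, which we omit from the notation. Let $G^1,\ldots,G^g$ be the groups and $Z^1,\ldots,Z^g$ the values of their checks. Put $p:=b^2$. For an integer $0\le d<p$, to be chosen below, and for $p<j\le g$, define
\[
Y_j:=(G^1,\ldots,G^d,Z^{p+1},\ldots,Z^{j-1}),
\]
\[
J_j:=\sum_i\imath(G^j_i|Y_j),\qquad J'_j:=\sum_i\imath(G^g_i|Y_j),\qquad J:=J_g=J'_g.
\]
We shall show that $J$ rarely exceeds $\theta$.

We first choose $d$ so that the segments of a group are nearly independent. Fix $j$, and consider the slots outside the groups $p+1,\ldots,j-1$. Let $f_j(i)$ be the entropy of the segment in one such slot, given $Z^{p+1},\ldots,Z^{j-1}$ and the segments in $i$ other such slots. Because the order of the segments is uniformly random, $f_j(i)$ does not depend on the choice of slots. It is defined for $0\le i\le pb^3$, is nonincreasing in $i$, and lies in $[0,L]$. By the chain rule,
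\[
\E[J_j-\imath(G^j|Y_j)]=\sum_{i=0}^{b^3-1}\big[f_j(db^3)-f_j(db^3+i)\big]
\le b^3\big[f_j(db^3)-f_j((d+1)b^3)\big].
\]
The sum of the right side over $0\le d<p$ is at most $b^3L=bT$. Hence, for some $d$, its sum over $j$ is at most $gbT/p=N/b$. Fix this $d$. By Lemma~\ref{le:guess}(3), the negative part of $J_j-\imath(G^j|Y_j)$ has mean at most $3$, so
\begin{equation}
\sum_{j>p}\E[J_j-\imath(G^j|Y_j)]_+\le N/b+3g=O(N/b).
\label{eq:pin}
\end{equation}

Next we compare $J_j$ with $J$. Let $j<g$ and $\Delta_i:=\imath(G^j_i|Y_j)-\imath(G^g_i|Y_j)$. Exchange the segments assigned to slot $i$ of group $j$ and slot $i$ of group $g$. This preserves the distribution of $\omega$ and leaves $Y_j$ unchanged as a function of $X$. It therefore changes the sign of $\Delta_i$ and fixes every other $\Delta_{i'}$. Thus $\E\Delta_i\Delta_{i'}=0$ for $i\ne i'$. Lemma~\ref{le:guess}(1) gives $\E\Delta_i^2\le2(L+3)^2$, whence
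\[
\E|J_j-J'_j|\le\sqrt{2b^3}\,(L+3)=O(T/\sqrt b).
\]
Since $Y_g$ contains $Y_j$, Lemma~\ref{le:guess}(2) gives $\E(J-J'_j)_+\le3b^3\le3T/b$. Consequently,
\begin{equation}
\E(J-J_j)_+=O(T/\sqrt b)\qquad\text{for $p<j\le g$}.
\label{eq:compare}
\end{equation}

Now apply Proposition~\ref{pr:group} to $G^j$. The side information consists of $Y_j$ and all of $\omega$ except the pair $(\vt{s},\sigma)$ of group $j$. We get
\begin{equation}
\E\big[\imath(G^j|Y_j,Z^j)-(J_j-\theta)_+\big]_+=O(T/b).
\label{eq:group}
\end{equation}
For fixed $\omega$, $Z^j$ is a function of $G^j$, so that
\[
\imath(Z^j|Y_j)=\imath(G^j|Y_j)-\imath(G^j|Y_j,Z^j).
\]
Also $J_j-(J_j-\theta)_+=\min\{J_j,\theta\}$. By \eqref{eq:pin}--\eqref{eq:group}, there is a random variable $D\ge0$ with $\E D=O(N/\sqrt b)$ such that
\[
\sum_{j>p}\imath(Z^j|Y_j)\ge(g-p)\min\{J,\theta\}-D.
\]

The left side equals $\imath(Z^{p+1},\ldots,Z^g|G^1,\ldots,G^d)$. Since $X$ is uniform on $S$, it never exceeds $\log|S|\le g\theta-\delta bN$. Furthermore, $0\le p\theta\le b^3T=N/b$. On the event $J>\theta$ we therefore have
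\[
D\ge\delta bN-N/b\ge\delta bN/2,
\]
and Markov's inequality gives $\Pr\{J>\theta\}=O(b^{-3/2})$. Using Lemma~\ref{le:guess}(1) again,
\[
\E(J-\theta)_+\le bT\Pr\{J>\theta\}+3b^3=O(T/\sqrt b).
\]
Together with \eqref{eq:group} for $j=g$, this shows that
\[
H(G^g|G^1,\ldots,G^d,Z^{p+1},\ldots,Z^g)=O(T/\sqrt b).
\]

The groups $p+1,\ldots,g$ play symmetric roles in the distribution of $\omega$, so the same bound holds with any of them in place of $G^g$. The first $p$ groups contain $pbT=N/b$ symbols. Hence $H(X|Z)\le N/b+g\cdot O(T/\sqrt b)=O(N/\sqrt b)$.
\end{proof}

\section{Interleavers with Exact Recovery}
\label{sec:second}

Small equivocation does not mean that most symbols can be guessed. It means that most symbols can be guessed when the preceding ones are known, and one wrong guess may spoil all later guesses. We therefore read many tracks in parallel and correct the guesses in each column before moving to the next. Alternating prediction with error correction is an idea from \cite{TZS, SU}, and the use of predictors for lossless condensing comes from \cite{TUZ}. Those works first encode the input redundantly, whereas here the input may only be permuted before the fixed checks are applied.

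The tracks must be shifted so that \emph{every} column contains few wrong guesses. Using a sampler for each column and a union bound over the $T$ columns would take about $T^2$ shift vectors. The next lemma needs only slightly more than $T$. It adapts the connection between extractors and samplers \cite{Zuckerman97} and the method of repeated extraction \cite{WZ}.

\begin{lemma}
\label{le:shifts}
Fix an integer $\kappa\ge1$ and $\gamma\in(0,1)$. There is an integer $c\ge1$ such that, for all large $\ell$, there is a power of two $m_0\le\ell^c$ with the following property. Put $T:=2^{\kappa\ell}$. For every positive multiple $m$ of $m_0$, one can construct, in time polynomial in $mT$, a list of $T^{1+4/\kappa}$ vectors $\vt{s}\in\Z_T^m$ such that, whenever $E_1,\ldots,E_m\subseteq\Z_T$ and $\sum_j|E_j|\le\gamma mT$, all but a $2^{-\ell}$ fraction of the list satisfies
\begin{equation}
|\{j:\tau+s_j\in E_j\}|\le2\gamma m\qquad\text{for every $\tau\in\Z_T$}.
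\label{eq:spread}
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathrm{Ext}$ be the function of Lemma~\ref{le:known}(3) with error $\gamma/(2\kappa)$ and seed length $d=O(\log\ell)$. Put $m_0:=2^{\kappa d}$. Identify an index $j\le m$ with a tuple $(j_0,\ldots,j_{\kappa-1},j')$, where $j_i\in\{0,1\}^d$ and $1\le j'\le m/m_0$. The list is indexed by $z\in\{0,1\}^{(\kappa+4)\ell}$ and is given by
\[
s_j(z):=\sum_{i=0}^{\kappa-1}2^{i\ell}\,\mathrm{Ext}(z,j_i).
\]

Suppose that \eqref{eq:spread} fails for more than $2^{(\kappa+3)\ell}$ values of $z$. For each of them choose an index $\tau(z)$ at which it fails. Let $z$ be uniform on these values, and let $j$ be uniform and independent of $z$. Write $D_0,\ldots,D_{\kappa-1}$ for the digits of $\tau(z)+s_j(z)\bmod T$ in base $2^\ell$, starting with the least significant. Then
\[
D_i=\mathrm{Ext}(z,j_i)+e_i\bmod2^\ell,
\]
where $e_i$ is the $i$th digit of $\tau(z)$ plus the incoming carry, reduced modulo $2^\ell$.

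Fix $j_0,\ldots,j_{i-1}$. The tuple $(D_0,\ldots,D_{i-1},e_i)$ is now a function of $z$ with at most $2^{\kappa\ell}$ values. The probability that $z$ lies in a fiber of this function with fewer than $2^{2\ell}$ elements is at most $2^{-\ell}$. On every other fiber, $(j_i,D_i)$ is within total variation distance $\gamma/(2\kappa)$ of uniform. Thus, given the earlier pairs, $(j_i,D_i)$ is on average within $\gamma/(2\kappa)+2^{-\ell}$ of uniform.

Summing over $i$, we find that $(j,\tau(z)+s_j(z))$ is within $\gamma/2+\kappa2^{-\ell}\le\gamma$ of uniform. However, it lies with probability greater than $2\gamma$ in the set $\{(j,x):x\in E_j\}$, which has density at most $\gamma$. This is a contradiction.
\end{proof}

In the next theorem, a \emph{symbol} is an element of $\F^b$. A matrix $\vt{H}$ over $\F$ with $N$ columns acts on a sequence of $N$ symbols by forming the linear combinations prescribed by its rows. It is essential that $\eta$ does not depend on $b$.

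\begin{theorem}
\label{th:second}
Fix an integer $1/\delta\ge2$. There is $\eta=\eta(q,\delta)>0$ such that, for all large $N$, one can construct in polynomial time a list $\Pi_2$ of at most $N^{1+\delta}$ members of $\Sym{N}$ and a matrix $\vt{H}$ with $N$ columns and at most $4\delta N$ rows, with the following property. Let $b\ge1$, and let $X\in(\F^b)^N$ and $Y$ be random variables with
\[
H(X|Y)\le\eta N.
\]
If $\pi$ is a random member of $\Pi_2$ independent of $(X,Y)$, then $X$ can be recovered from $Y$, the index of $\pi$, and $\vt{H}\pi(X)$ with probability at least $1-\delta$. Moreover, the $N$ positions can be partitioned into sets of size $(\log N)^{O(1)}$ so that every row of $\vt{H}$ is supported in one of them.
\end{theorem}

\begin{proof}
\emph{Parameters.} Take $\gamma$ from Lemma~\ref{le:known}(2), put $\kappa:=8/\delta$, take $c$ from Lemma~\ref{le:shifts}, and put $h:=4c$. These numbers depend only on $q$ and $\delta$, and so does
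\[
\eta:=\frac{\gamma\delta^2}{4\ln q}\left(\frac\delta h\right)^h.
\]
Write $\nu:=\log_2N$, and let $\ell$ be the largest integer with $T:=2^{\kappa\ell}\le N\nu^{-h/2}$. Then $m_0\le\nu^{h/4}$. Let $w_0$ be the least power of two with $w_0^h\ge m_0$, so that $w_0\le2\nu^{1/4}$. Let $w$ be the largest multiple of $w_0$ with $w^hT\le N$, and put $m:=w^h$. Since $(N/T)^{1/h}=\Theta(\sqrt\nu)$, we have
\[
m_0\mid m,\qquad mT=(1-o(1))N,\qquad w=\Theta(\sqrt\nu),\qquad(w!)^h=N^{o(1)}.
\]

\emph{Construction.} Cut the first $mT$ symbols into $m$ tracks of length $T$, labeled by $\{1,\ldots,w\}^h$. Choose $\rho=(\rho_1,\ldots,\rho_h)\in(\Sym{w})^h$, and permute the tracks by applying $\rho_i$ to the $i$th entry of each label. Then choose $\vt{s}$ from the list of Lemma~\ref{le:shifts}. For $0\le\tau<T$, column $\tau$ takes the symbol at position $\tau+s_j\in\Z_T$ from the track that now has label $j$. The last $N-mT$ symbols stay in place. This defines $(w!)^hT^{1+\delta/2}\le N^{1+\delta}$ permutations.

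The matrix $\vt{H}$ reveals the following:
\begin{enumerate}
\item[(a)] the last $N-mT$ symbols;
\item[(b)] all tracks whose new label has an entry at most $a:=\floor{\delta w/h}$;
\item[(c)] the first $u:=\floor{\delta T}$ columns;
\item[(d)] the syndrome of each column for the code of length $m$ in Lemma~\ref{le:known}(2).
\end{enumerate}
Each item takes at most $\delta N$ rows, and each row involves one symbol or one column. The syndrome in (d) corrects any $2\gamma m$ wrong symbols in a column, because it does so in each of the $b$ components.

\emph{The separate tracks have small entropy.} A \emph{cell} of level $i$ is the collection of tracks whose original labels begin with a given string of length $i$. Let $W_i$ consist of $Y$, the permutations $\rho_1,\ldots,\rho_i$, and the tracks whose new label has an entry at most $a$ among its first $i$ entries. Let $\Phi_i$ be the sum, over the cells of level $i$, of the entropy of the cell given $W_i$. Then $\Phi_0\le\eta N$.

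Take a cell $F$ of level $i-1$, and let $F_1,\ldots,F_w$ be its subcells in the random order given by $\rho_i$. By symmetry, the numbers
\[
e_t:=H(F_t|F_1,\ldots,F_{t-1},W_{i-1},\rho_i),\qquad 1\le t\le w,
\]
are nonincreasing. Their sum is $H(F|W_{i-1})$, so $e_{a+1}\le H(F|W_{i-1})/(a+1)$. Now $W_i$ determines $W_{i-1}$, $\rho_i$, and $F_1,\ldots,F_a$. By symmetry again, $H(F_t|W_i)\le e_{a+1}$ for every $t$. It follows that
\[
\Phi_i\le\frac w{a+1}\,\Phi_{i-1}\le\frac h\delta\,\Phi_{i-1}.
\]
Put $W:=W_h$, which is known to the decoder by (b). If $V^j$ denotes the track with new label $j$, before it is shifted, then
\begin{equation}
\sum_jH(V^j|W)\le(h/\delta)^h\eta N.
\label{eq:local}
\end{equation}

\emph{Most symbols are predictable.} For $\tau\in\Z_T$, put
\[
\xi_j(\tau):=H(V^j_\tau|V^j_{\tau-u},\ldots,V^j_{\tau-1},W).
\]
The chain rule for $V^j_\tau,\ldots,V^j_{\tau+u}$ gives $\sum_{i=0}^u\xi_j(\tau+i)\le H(V^j|W)$. Summing over $\tau$ and using $u+1\ge\delta T$, we get
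\begin{equation}
\sum_\tau\xi_j(\tau)\le H(V^j|W)/\delta.
\label{eq:window}
\end{equation}

Guess $V^j_\tau$ by a most likely value given $W$ and the $u$ preceding symbols of the track, breaking ties in a fixed way. A distribution with largest probability $x$ has entropy at least $-\log x\ge(1-x)/\ln q$. The guess is therefore wrong with probability at most $\xi_j(\tau)\ln q$.

Let $E_j$ be the set of positions of track $j$ at which the guess is wrong when it is made from the \emph{true} preceding symbols. By \eqref{eq:local} and \eqref{eq:window},
\[
\E\sum_j|E_j|\le\frac{\ln q}{\delta}\left(\frac h\delta\right)^h\eta N=\frac{\gamma\delta N}{4}\le\frac\delta2\,\gamma mT.
\]
Thus $\sum_j|E_j|\le\gamma mT$ with probability at least $1-\delta/2$. The sets $E_j$ are functions of $(X,Y,\rho)$, so they are independent of $\vt{s}$. By Lemma~\ref{le:shifts}, condition \eqref{eq:spread} holds with probability at least $1-\delta/2-2^{-\ell}\ge1-\delta$.

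\emph{Decoding.} Suppose that \eqref{eq:spread} holds. The columns $0,\ldots,u-1$ are known by (c). Let $\tau\ge u$, and assume that all earlier columns have been recovered. The decoder then knows the true $u$ predecessors of every entry of column $\tau$, and it makes the guesses described above. The guess in track $j$ is wrong exactly when $\tau+s_j\in E_j$. At most $2\gamma m$ guesses are wrong, and (d) corrects them. By induction all columns are recovered, and (a) supplies the remaining symbols.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

At a fixed rate and a small fixed gap to the volume bound, universal packing requires $n^{1+o(1)}$ monomial maps (Corollary~\ref{co:exponent}). Every exponent above one is attained by explicit coordinate permutations of one explicit code, and lists of unrelated linear codes cannot attain an exponent below one. The code needs neither a white weight distribution nor a large entropy distance.

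Several questions remain open. We do not know whether $U_q(n,\floor{Rn},\epsilon)=O(n)$ for fixed $\epsilon$. We do not know whether polynomially many maps suffice for fillers within a polynomial factor of the volume bound, which is the range covered by the full monomial group in \cite{Yang}. Finally, our proof depends on the structure of the code, and it does not decide whether every white code admits a short universal list.

\appendix

\section{Lemmas}

\begin{lemma}
\label{le:guess}
Let $Q(u|v)\ge0$ satisfy $\sum_uQ(u|v)\le1$ for every $v$. Then
\[
D:=[\imath(U|V)+\log Q(U|V)]_+
\]
satisfies $\E D\le(\E D^2)^{1/2}\le3$. In particular, these bounds hold for
\begin{enumerate}
\item[(1)] $D=[\imath(U|V)-L]_+$, if $U$ takes values in $\F^L$;
\item[(2)] $D=[\imath(U|V,V')-\imath(U|V)]_+$;
\item[(3)] $D=[\imath(U_1,\ldots,U_t|V)-\sum_i\imath(U_i|V)]_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
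The ratio $Q(U|V)/P_{U|V}(U|V)$ has mean at most one. Hence $\Pr\{D>x\}\le q^{-x}$ for $x\ge0$, and $\E D^2\le2/(\ln q)^2<9$. For the three special cases, take $Q$ to be the uniform distribution, $P_{U|V}$, and $\prod_iP_{U_i|V}$, respectively.
\end{proof}

The next lemma collects the three published constructions that we use. All of them are deterministic.

\begin{lemma}
\label{le:known}
\leavevmode
\begin{enumerate}
\item[(1)] \textnormal{(Expanding Cayley graphs \cite{WX}.)} Fix $\lambda\in(0,1)$. For $T\ge2$, one can construct in time polynomial in $T$ a list $A$ of $O_\lambda(\log T)$ elements of $\Z_T$ such that $|\sum_{a\in A}\chi(a)|\le\lambda|A|$ for every nontrivial character $\chi$ of $\Z_T$.
\item[(2)] \textnormal{(Concatenated codes \cite{Zyablov}, padded with zero coordinates.)} Fix $\delta\in(0,1)$. There is $\gamma\in(0,1)$ such that, for all large $m$, one can construct in time polynomial in $m$ a linear code over $\F$ of length $m$, dimension at least $(1-\delta)m$, and minimum distance greater than $4\gamma m$.
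\item[(3)] \textnormal{(Strong extractors \cite{GUV}.)} Fix an integer $\kappa\ge1$ and an error $\zeta>0$. For all large $\ell$, there is a polynomial-time function
\[
\mathrm{Ext}:\{0,1\}^{(\kappa+4)\ell}\times\{0,1\}^d\to\{0,\ldots,2^\ell-1\},\qquad d=O(\log\ell),
\]
with the following property. If $z$ is uniform on a set of at least $2^{2\ell}$ strings and $j$ is uniform and independent of $z$, then $(j,\mathrm{Ext}(z,j))$ is within total variation distance $\zeta$ of uniform.
\end{enumerate}
\end{lemma}

\section{The Proofs of Results in Section~\ref{sec:main}}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Choose an integer $1/\delta\ge13/\epsilon$, and take $\eta$ from Theorem~\ref{th:second}. Then choose a multiple $b$ of $1/\delta$ so large that the bound in Theorem~\ref{th:first} is at most $\eta N$. The number $b$ is a constant, so the matrix $\vt{M}$ of Lemma~\ref{le:white} can be found by exhaustive search. For large $n$, put $L:=\floor{n/b^7}$ and $N:=b^6L$. We regard the first $bN$ coordinates as $N$ blocks of length $b$ and call the others \emph{spare}. There are fewer than $b^7\le\delta n$ spare coordinates.

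The list $\Pi$ consists of the products $\pi=\pi_2\pi_1$, where $\pi_1\in\Pi_1$ acts on the first $bN$ coordinates and $\pi_2\in\Pi_2$ permutes the blocks. By \eqref{eq:count}, its length is at most $(\log n)^{O(1)}N^{1+\delta}\le n^{1+\epsilon}$.

Write down checks in the following order:
\begin{enumerate}
\item[(i)] the spare coordinates;
\item[(ii)] the rows of $\vt{H}$, applied to each of the $b$ components of the blocks;
\item[(iii)] the first row of $\vt{M}$ on every block, then its second row on every block, and so on;
\item[(iv)] all the coordinates.
\end{enumerate}
Delete every check that is a linear combination of earlier ones. Exactly $n$ checks remain, and we let $C_k$ be the common kernel of the first $n-k$ of them. The codes are nested and have the stated dimensions. The coset of a vector modulo $C_k$ determines the values of the first $n-k$ checks of the original sequence. Each check is supported on one spare coordinate or on the blocks of one part of the partition in Theorem~\ref{th:second}. This gives the direct-sum structure. The whole construction takes polynomial time.

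Let $S'$ be any nonempty set with $\log|S'|\le n-k-\epsilon n$, and put
\[
r:=\ceil{\frac{\log|S'|}{N}}+7\delta b.
\]
Since $\delta b\ge1$, we have $rN\le\log|S'|+8\delta n\le(1-5\delta)n\le bN$, so $r\le b$. The number of checks in (i), (ii), and the first $r$ rounds of (iii) is at most
\[
\delta n+4\delta n+rN\le\log|S'|+13\delta n\le n-k.
\]

Let $X$ be uniform on $S'$, and let $\pi$ be an independent random member of $\Pi$. The coset $\pi(X)+C_k$ determines the values of all these checks on $\pi(X)$. All blocks carry the same matrix $\vt{M}_r$. By undoing $\pi_2$, we therefore obtain the values $Z$ of $\vt{M}_r$ on the blocks of $\pi_1(X)$.

Let $X'$ be the sequence of blocks of $\pi_1(X)$. Let $Y$ consist of $Z$, the index $\omega$ of $\pi_1$, and the spare coordinates of $X$. Given the spare coordinates, the rest of $X$ is uniform on a set of size at most $|S'|$. Hence Theorem~\ref{th:first} gives $H(X'|Y)\le\eta N$. The pair $(X',Y)$ is independent of $\pi_2$, and (ii) supplies $\vt{H}\pi_2(X')$. By Theorem~\ref{th:second}, $X$ can be recovered from the index of $\pi$ and the coset with probability at least $1-\delta$.

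Say that distinct vectors $\vt{s}$ and $\vt{s}'$ \emph{collide} under $\pi$ if $\pi(\vt{s}-\vt{s}')\in C_k$. In a class of two or more colliding vectors, a decoder is wrong on at least half. Thus
\begin{equation}
\Pr\{X\text{ collides under $\pi$ with another member of }S'\}\le2\delta.
\label{eq:collision}
\end{equation}

It remains to turn this average into a guarantee for each vector. (A conversion of this kind is also made in \cite{BZ}.) Let $S$ be as in the theorem. By \eqref{eq:collision}, every nonempty subset $S'$ of $S$ has a member that collides with another member of $S'$ with probability at most $2\delta$. Start from $S\setminus\{\vt{0}\}$ and remove such members one at a time. Order $S$ by putting $\vt{0}$ first and the other vectors in the reverse order of their removal.

A nonzero $\vt{s}\in S$ then collides with an earlier nonzero vector with probability at most $2\delta$. It collides with $\vt{0}$ with probability at most $2\delta$, by \eqref{eq:collision} for $S'=\{\vt{0},\vt{s}\}$. Let $B_\pi$ be the set of members of $S$ that collide with no earlier member. Condition (1) is immediate, and (2) holds because $4\delta\le\epsilon$. No two members of $B_\pi$ collide, which is (3).
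\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We build subspaces $S_0\subset\cdots\subset S_d$ with $\dim S_i=i$. Say that a code is \emph{met} by a subspace if they have a nonzero vector in common. Given $S_i$ with $i<d$, select
\[
t_i:=\ceil{\frac{k}{n-k-i}}
\]
of the codes not met by $S_i$, or all of them if fewer remain. For each selected code $C$, the subspace $C+S_i$ has codimension $n-k-i$. Since $t_i(n-k-i)\le n-i-1$, the intersection of these subspaces has dimension at least $i+1$. Choose $\vt{x}\notin S_i$ in the intersection, and let $S_{i+1}$ be spanned by $S_i$ and $\vt{x}$. For each selected code, $\vt{x}+S_i$ contains a codeword, which is nonzero. So $S_{i+1}$ meets every selected code. Because
\[
\sum_{i=0}^{d-1}t_i\ge k\sum_{i=0}^{d-1}\frac1{n-k-i}\ge k\ln\frac{n-k+1}{n-k-d+1}\ge t,
\]
the subspace $S:=S_d$ meets all the codes. A subset of $S$ packed by $C$ has at most one element in each coset of $S\cap C$, and hence at most $|S|/q$ elements.
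\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:exponent}]
Let $k=\floor{Rn}$. Apply Theorem~\ref{th:main} with any fixed $\epsilon'\in(0,\epsilon]$. By (2), the average size of $B_\pi$ is at least $(1-\epsilon')|S|$, so $\Pi$ is $\epsilon$-universal for $C_k$. Thus $U_q(n,k,\epsilon)\le n^{1+\epsilon'}$ for all large $n$, which is the upper bound.

For the lower bound, take an $\epsilon$-universal list for a code $C$. Apply Theorem~\ref{th:lower} to the codes $f^{-1}(C)$ with $d=\floor{n-k-\epsilon n}$. Since $1/q<1-\epsilon$, the length of the list exceeds $k\ln[(n-k+1)/(\epsilon n+2)]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:channel}]
For each value $y$ of $Y$, the set
\[
S_y:=\{\vt{x}:P_{X|Y}(\vt{x}|y)\ge q^{-(n-k-\epsilon n)}\}
\]
has at most $q^{n-k-\epsilon n}$ elements. If it is nonempty, apply Theorem~\ref{th:main} to a translate that contains $\vt{0}$, and translate back. This gives sets $B_{\pi,y}\subseteq S_y$ satisfying (2) and (3). The receiver applies $\pi$ and obtains $\vt{c}+\pi(X)$. By (3), this determines $\vt{c}$ whenever $X\in B_{\pi,Y}$. By (2), the probability of the opposite event is at most $\Pr\{X\notin S_Y\}+\epsilon$.
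\end{proof}

\end{document}
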